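# Feasible suboptimal solutions of quadratic programs from polylogarithmically many linear systems, given an active-set guess with few one-sided errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Primal-dual gradient methods often produce a nearly correct active set long before they produce a feasible point. We show how much such a guess is worth. Consider a strictly convex quadratic program with $n$ variables, $m$ inequalities and a known strictly feasible point. Suppose that the guess only omits constraints, or only contains superfluous ones, and that a bound $k$ on the number of errors is known. We give a randomized method that returns an exactly feasible solution of prescribed suboptimality. Per digit of accuracy it solves $\tilde O(k^9)$ Karush-Kuhn-Tucker (KKT) linear systems, involving $\tilde O(k)$ distinct matrices, with $O(m^2+n)$ further operations per system in exact arithmetic. The hidden factors are polylogarithmic in the dimensions, the inverse relative depth of the given point, the number of digits and the inverse failure probability. For comparison, interior point methods use $O(\sqrt m)$ systems per digit. We assume neither strict complementarity nor independence of the active constraints. The same bounds hold for linear and convex quadratic programs with a $k$-sparse optimal slack vector, given a suitable interior starting point.

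## 1 Introduction

In control applications, a solution of a quadratic program (QP) must satisfy the constraints exactly, while some loss in the objective is acceptable. The paper [1] pursues this trade-off for primal-dual gradient methods. It reads an active set from the iterates, tests it with the KKT conditions, and otherwise searches the corresponding face by cone programming. Its guiding idea is that the active set only has to be close to the optimal one. However, the cone program has all the constraints of the original QP, and [1] does not bound the work that closeness saves.

Existing theory does not supply such a bound. Identification results for first-order methods depend on numerical constants of the instance [2]. Guess-and-repair schemes can fail on general constraints [3]. Pivoting can take exponentially long even when the optimum is one pivot away [4]. Warm-start bounds for interior point methods require numerical proximity [5].

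Without a guess, $O(\sqrt m)$ linear systems per digit suffice [6], and $\tilde O(\sqrt{\mathrm{rank}})$ for linear programs [7]. The exponent $1/3$ is known for special classes, such as M-matrices [8] and low-accuracy $\ell_1$ and $\ell_\infty$ regression [9]. Clarkson's method [10] is governed by the largest basis over all subproblems, which can have size $n$ even when the optimum has one active constraint. Sparse recovery results for reweighted least squares assume a null space property [11].

In this paper, we measure closeness by counting errors and allow arbitrary constraint matrices. There are three contributions.

1. If all errors are of one type, the dependence of the number of linear systems on the dimensions becomes polylogarithmic (Theorem 1). To our knowledge, no such bound on the total number of systems was known.
2. The same holds for convex QPs with a sparse optimal slack vector (Theorem 2). This includes basis pursuit with an arbitrary matrix.
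3. We give a way to exploit a sparse solution without finding its support. Such a solution forces a negative correlation between two coordinates of a random dual vector, and a few samples reveal all such pairs at once.

Several ingredients are borrowed. Alternating projections with diagonal rescaling is due to Chubanov [12]. Matrix multiplicative weights with random projections follow Arora and Kale [13]. The greedy covering step is that of Bar-Yehuda and Even [14]. The link between sparse dependencies and correlated pairs underlies coherence arguments [15]. The outer loop is a form of iterative refinement [16].

Section 2 states the problem and the results. Section 3 presents the sampling method. Section 4 turns it into a suboptimal method and proves the theorems. Section 5 gives consequences and limitations, and Section 6 concludes.

*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, $\|y\|_R^2=y^TRy$, and $\mathbf 1$ is the all-ones vector. Vector inequalities are componentwise, and $\Pi_W$ is the orthogonal projection onto $W$. Arithmetic is exact, and drawing a standard Gaussian counts as one operation. All constants in $O(\cdot)$ are absolute.

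## 2 Problem Statement and Fundamentals

### 2.1 Problem Statement

We consider the QP of [1], with optimizer $y^*$:
$$J^*=\min_y\ J(y)=\tfrac12\|y\|_R^2\quad\text{s.t.}\quad Ay=b,\quad Cy\le d. \tag{1}$$
Here $y\in\mathbb R^n$, $A$ has at most $n$ rows, and $C$ has $m$ nonzero rows $C_i$. The matrix $R=KK^T$ is positive definite and its Cholesky factor $K$ is given. Put $N=m+n+2$, $c_i=\|C_i^T\|_{R^{-1}}$ and $\mathcal A^*=\{i: C_iy^*=d_i\}$.

**Assumption 2.1** A point $\bar y$ with $A\bar y=b$ and $\bar s:=d-C\bar y>0$ is known.

We may suppose $\bar y\ne0$, since otherwise $y^*=0$. Write
$$\bar J=J(\bar y),\qquad \varrho=\min_i\bar s_i/c_i,\qquad \chi=1+\|\bar y\|_R/\varrho .$$

**Definition 1** ($\epsilon$ primal solution [1]) This is a feasible point $y$ of (1) with $J(y)-J^*\le\epsilon$.

**Definition 2** (One-sided errors) A set $\mathcal A$ has at most $k$ one-sided errors if, for some KKT multiplier $(\theta^*,\lambda^*)$, one of the following holds:

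- (a) $\mathcal A\subseteq\mathcal A^*$, and at most $k$ indices $i\notin\mathcal A$ have $\lambda_i^*>0$;
- (b) $\mathcal A$ contains every $i$ with $\lambda_i^*>0$, and $|\mathcal A\setminus\mathcal A^*|\le k$.

The inclusion in (a) is the one obtained for the gradient iterates in the proof of [1, Lemma 2]. With $\mathcal A=\emptyset$, case (a) covers every QP with at most $k$ active constraints.

A *solve* for (1) finds a solution of a consistent linear system with matrix
$$\begin{pmatrix}R&A^T&\hat C^T\\A&0&0\\ \hat C&0&-D\end{pmatrix}, \tag{2}$$
where $\hat C$ consists of rows of $C$ and $D$ is diagonal and nonnegative.

**Theorem 1** *Let Assumption 2.1 hold. Suppose we are given $1\le k\le m$, a set $\mathcal A$ with at most $k$ one-sided errors, and its type (a) or (b). Let $0<\epsilon\le\bar J$ and $0<\beta<1$, and put*
$$L=\log(3m\chi\bar J/\epsilon),\qquad \Lambda=\log(N\chi L/\beta).$$
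*With probability at least $1-\beta$, an $\epsilon$ primal solution is computed with*
$$O(k^9\Lambda^7L)\ \text{ solves, involving }\ O(k\log(N\chi)\,L)\ \text{ distinct matrices.}$$
*Each solve is accompanied by $O(1)$ products with $A,C,K^{\pm1}$ or their transposes, and by $O(m^2+n)$ other operations.*

*If also $\epsilon<\|\bar y\|_R\min_{i\notin\mathcal A^*}(d_i-C_iy^*)/c_i$, then $\mathcal A^*$ and $y^*$ are obtained exactly.*

### 2.2 Quadratic Programs with Sparse Slacks

Both cases of Theorem 1 will be reduced to
$$f^*=\min_{v\in\mathcal V}\ f(v)=\tfrac12\|Bv\|^2+q^Tv\quad\text{s.t.}\quad s(v):=Gv+s^\circ\ge0. \tag{3}$$
Here $\mathcal V$ is an affine space with direction space $\mathcal V_0$, $G$ has $m$ rows, and $B$ has $n\ge0$ rows. Linear programs are included.

A *solve* for (3) minimizes $\frac12\Delta^T(B^TB+G^TDG)\Delta-c^T\Delta$ over $\Delta\in\mathcal V_0$. The matrix $D$ is positive diagonal, and $c$ is such that a minimizer exists.

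**Theorem 2** *Suppose that (3) has a minimizer $v^*$ for which $s(v^*)$ has at most $k$ nonzero entries, where $1\le k\le m$. Suppose we are given $k$, a point $v^0\in\mathcal V$ with $s(v^0)>0$, and numbers $\rho\ge1$ and $\gamma_0$ with*
$$s(v^*)\le\rho\,s(v^0),\qquad f(v^0)-f^*\le\gamma_0 .$$
*Let $0<\epsilon\le\gamma_0$, $0<\beta<1$, $L=\log(3\gamma_0/\epsilon)$ and $\Lambda=\log(N\rho L/\beta)$.*

*With probability at least $1-\beta$, Algorithm 3 returns a strictly feasible $v$ with $f(v)-f^*\le\epsilon$ after $O(k^9\Lambda^7L)$ solves, involving $O(k\log(N\rho)L)$ distinct matrices. Per solve it uses $O(1)$ products with $B,G$ or their transposes, $O(1)$ vector operations in the space of $v$, and $O(m^2+n)$ other operations.*

Optimality of $v^*$ gives, for every feasible $v$,
$$\|B(v-v^*)\|^2\le2\,(f(v)-f^*). \tag{4}$$

### 2.3 The Underlying Cone Problem

Write points of $\mathbb R^N$ as $w=(z,r)$, with $z=(z_0,\dots,z_m)$ and $r\in\mathbb R^{n+1}$. Write dual vectors as $\zeta=(\xi,\psi)$ in the same way. We use the following cone and its dual:
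$$\mathcal K=\{z\ge0,\ \|r\|\le6z_0\},\qquad \mathcal K^*=\{\xi\ge0,\ 6\|\psi\|\le\xi_0\}.$$
For $u\in\mathbb R^{m+1}$, let $[u]$ be the diagonal map that multiplies each $z_i$ by $u_i$ and $r$ by $u_0$. If $u>0$, then $[u]\mathcal K=\mathcal K$. Put $\kappa=k+1$.

**Definition 3** A point $(z,r)$ is a *witness* if $z\ge0$ has at most $\kappa$ nonzero entries, $z_0>0$ and $\|r\|\le z_0$. It is *admissible* if $z_0=1$, $\|r\|\le6$ and $z\ge-\mathbf 1$.

The central task is to find an admissible point in a subspace known to contain a witness. Positive scalings $[u]$ map witnesses to witnesses.

For given $\rho\ge1$ we fix
$$T=\lceil c_*\kappa\log(N\rho)\rceil,\quad \delta=\frac1{56T},\quad \omega=41\kappa,\quad \nu=\frac{\delta^2}{\omega^2},\quad \sigma=\frac1{4\kappa}\sqrt{\frac{\delta}{2N}},\quad \bar u=\frac{4\sqrt N}{\sigma}.$$
Since $\bar u=O(\kappa N\sqrt T)$ and $\kappa\le N$, a large enough absolute constant $c_*$ ensures
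$$T>\kappa\log_2(2\bar u\rho). \tag{5}$$

## 3 Sampled Flagging Method (SFM)

Fix a subspace $W\subseteq\mathbb R^N$. We construct a set of *flagged* coordinates with two properties. It contains a significant coordinate of every witness in $W$. On average, it carries little of the mass of any vector of $\mathcal K^*$ close to $W^\perp$.

### 3.1 One Round of Flagging

Draw $S$ independent centered Gaussian vectors in $W^\perp$ with covariance $H$. Let $\hat H$ be their empirical second-moment matrix. Call the sample *accurate* if
$$|\hat H_{ij}-H_{ij}|\le\frac{\sqrt{H_{ii}H_{jj}}}{40\kappa}\quad\text{for all coordinates } i,j\text{ of }\mathbb R^N. \tag{6}$$

The mean of $S$ squared standard Gaussians deviates from $1$ by more than $t\in(0,1)$ with probability at most $2e^{-St^2/8}$. Apply this to the sum and the difference of each pair of normalized coordinates. It follows that $S=O(\kappa^2\log(N/\beta'))$ gives (6) with probability at least $1-\beta'$.

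Put $h_i=\hat H_{ii}^{1/2}$ for $0\le i\le m$. Let $h_\psi^2$ be the trace of the $\psi$-block of $\hat H$, and let $\Theta=\operatorname{tr}\hat H$. Two distinct indices $i,j\in\{0,\dots,m\}$ with $h_ih_j>0$ form an *edge* if
$$\hat H_{ij}\le-\frac{h_ih_j}{2\kappa}.$$

Give index $i$ the capacity $h_i^2$ and process the edges in any order. For each edge, let $\varphi_{ij}=\varphi_{ji}$ be the smaller of the two remaining capacities, and subtract it from both. At the end $\sum_j\varphi_{ij}\le h_i^2$, and every edge has an endpoint for which equality holds.

The flagged set $F$ consists of:

- (F1) all $i$ with $h_i^2\le\delta\Theta/(2N)$;
- (F2) all $i$ with $\sum_j\varphi_{ij}=h_i^2$;
- (F3) the index $0$, if $h_0\le4h_\psi$.

Let $\iota=1$ if (F3) applies and $\iota=0$ otherwise. Define a symmetric matrix $Q$ by
$$\zeta^TQ\zeta=\sum_{i\in F}\xi_i^2+4\kappa\sum_{(i,j)}\varphi_{ij}\frac{\xi_i\xi_j}{h_ih_j}+\iota\,(\xi_0^2-36\|\psi\|^2), \tag{7}$$
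where the middle sum runs over ordered pairs that form an edge.

**Lemma 1**

1. *For every witness $(a,r)\in W$, some $i\in F$ has $a_i\ge\sigma\|a\|_\infty$.*
2. *$\|Q\|\le\omega$, and $\zeta^TQ\zeta\ge\sum_{i\in F}\xi_i^2$ for all $\zeta\in\mathcal K^*$.*
3. *If the sample is accurate, then $\operatorname{tr}(QH)\le\delta\operatorname{tr}H$.*

*Proof* 1. If a largest coordinate of $a$ is flagged by (F1), we are done. Otherwise,
$$\alpha:=\max_i a_ih_i>\|a\|_\infty\sqrt{\delta\Theta/(2N)}=4\kappa\sigma\sqrt\Theta\,\|a\|_\infty .$$
It therefore suffices to find a flagged $i$ with $a_i\ge\alpha/(4\kappa\sqrt\Theta)$.

Suppose first that $a_0h_\psi>\alpha/4$. Since $\alpha\ge a_0h_0$, rule (F3) flags $0$. Since $h_\psi\le\sqrt\Theta$, we also have $a_0\ge\alpha/(4\sqrt\Theta)$, as required.

Now suppose that $a_0h_\psi\le\alpha/4$, and choose $i$ with $a_ih_i=\alpha$. Every sample lies in $W^\perp$, so it satisfies $a^T\xi=-r^T\psi$. Multiply by $\xi_i$, average over the sample, and apply Cauchy-Schwarz:
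$$\sum_ja_j\hat H_{ij}\le h_i\|r\|h_\psi\le h_i\alpha/4 .$$
The term $j=i$ equals $h_i\alpha$, and at most $\kappa$ terms are nonzero. Hence some $j\ne i$ satisfies
$$a_j\hat H_{ij}\le-h_i\alpha/(2\kappa).$$
As $|\hat H_{ij}|\le h_ih_j$, this gives $a_jh_j\ge\alpha/(2\kappa)$. As $a_jh_j\le\alpha$, it also shows that $i,j$ form an edge. So (F2) flags one of them, and both $a_i$ and $a_j$ are at least $\alpha/(2\kappa\sqrt\Theta)$.

2. The capacity constraints give
$$\Big|\sum_{(i,j)}\varphi_{ij}\frac{\xi_i\xi_j}{h_ih_j}\Big|\le\sum_{(i,j)}\varphi_{ij}\frac{\xi_i^2}{h_i^2}\le\|\xi\|^2 .$$
Thus $\|Q\|\le1+4\kappa+36\le\omega$. The last two terms of (7) are nonnegative on $\mathcal K^*$.

3. By (6), $\frac{40}{41}\hat H_{ii}\le H_{ii}\le\frac{40}{39}\hat H_{ii}$ for every coordinate. We bound the contribution of each rule to $\operatorname{tr}(QH)$.

The indices flagged by (F1) contribute at most $\frac{40}{39}\cdot\frac{\delta\Theta}2\le\delta\operatorname{tr}H$.

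On an edge,
$$H_{ij}\le\Big(-\frac1{2\kappa}+\frac1{39\kappa}\Big)h_ih_j\le-\frac{h_ih_j}{3\kappa}.$$
So the middle term of (7) contributes at most $-\frac43\sum_{(i,j)}\varphi_{ij}$. This outweighs the indices flagged by (F2), which contribute at most $\frac{40}{39}\sum_{(i,j)}\varphi_{ij}$.

If (F3) applies, its flag and the last term of (7) together contribute at most
$$\Big(32\cdot\tfrac{40}{39}-36\cdot\tfrac{40}{41}\Big)h_\psi^2\le0 .\qquad\square$$

### 3.2 Repeated Flagging

Lemma 1 controls one covariance. To control all directions, we repeat the flagging while moving the covariance toward the directions in which the earlier forms $Q$ were large.

Let $\ell$ be the smallest odd integer with $\ell\ge(\omega/\delta)\log N$, and let $M=\lceil\ell\omega/\delta\rceil$. Write $\Pi=\Pi_{W^\perp}$.

**Algorithm 1** Sampled Flagging Method (SFM)

1. Let $X_0$ be the identity on $W^\perp$.
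2. For $j=0,\dots,M-1$:
   - Draw $S$ samples $X_j^{(\ell-1)/2}\Pi g$, with fresh standard Gaussian vectors $g$.
   - Form the flagged set $F_j$ and the matrix $Q_j$ as in Section 3.1.
   - Put $X_{j+1}=X_j+\Pi Q_j\Pi/(2\omega M)$.
3. Return $p\in[0,1]^{m+1}$, where $p_i=|\{j:i\in F_j\}|/M$.

The operator $X_j$ is never formed. Only the sum of the matrices $Q_j$ is stored, so a product with $X_j$ costs one projection and $O(m^2+n)$ operations.

**Lemma 2** *For every witness $(a,r)\in W$,*
$$\sum_{i:\ a_i\ge\sigma\|a\|_\infty}p_i\ge1. \tag{8}$$
*If all samples are accurate, then for every $\zeta\in\mathcal K^*$,*
$$\|[\mathbf 1+p]\zeta\|^2\le(1+48\delta)\|\zeta\|^2+8\omega\|\zeta\|\,\|\Pi_W\zeta\|. \tag{9}$$

*Proof* Inequality (8) follows by averaging part 1 of Lemma 1 over the rounds.

For (9), let $\bar Q$ be the average of the $Q_j$. We first show that
$$\zeta^T\bar Q\zeta\le12\delta\|\zeta\|^2\qquad\text{for }\zeta\in W^\perp. \tag{10}$$
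We may assume $W^\perp\neq\{0\}$, and we take traces on $W^\perp$. Put $X=X_j$ and $Y=X_{j+1}-X_j$. Every increment has norm at most $1/(2M)$, so $X\succeq I/2$.

Expand $\operatorname{tr}(X+Y)^\ell$. The covariance in round $j$ is $X^{\ell-1}$. By part 3 of Lemma 1, the terms linear in $Y$ sum to
$$\ell\operatorname{tr}(X^{\ell-1}Y)\le\frac{\ell\delta}{2\omega M}\operatorname{tr}X^{\ell-1}\le\frac{\ell\delta}{\omega M}\operatorname{tr}X^\ell .$$
By Hölder's inequality for Schatten norms, a term with $i$ factors $Y$ is at most
$$\|Y\|^i\operatorname{tr}X^{\ell-i}\le M^{-i}\operatorname{tr}X^\ell .$$
Since $\ell\le M$, we have $\sum_{i\ge2}\binom\ell iM^{-i}\le\ell^2/M^2$. Therefore
$$\operatorname{tr}X_{j+1}^\ell\le\Big(1+\frac{\ell\delta}{\omega M}+\frac{\ell^2}{M^2}\Big)\operatorname{tr}X_j^\ell .$$
Starting from $\operatorname{tr}X_0^\ell\le N$, we obtain
$$\log\|X_M\|\le\frac{\log N}\ell+\frac\delta\omega+\frac\ell M\le\frac{3\delta}\omega .$$
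Thus $X_M=I+\Pi\bar Q\Pi/(2\omega)$ has norm at most $1+6\delta/\omega$. This proves (10).

Now let $\zeta\in\mathcal K^*$. Part 2 of Lemma 1 and (10) give
$$\sum_ip_i\xi_i^2\le\zeta^T\bar Q\zeta=(\Pi\zeta)^T\bar Q\,\Pi\zeta+(\Pi_W\zeta)^T\bar Q(\zeta+\Pi\zeta)\le12\delta\|\zeta\|^2+2\omega\|\zeta\|\,\|\Pi_W\zeta\| .$$
Finally, $(1+p_i)^2\le1+3p_i$ and $\|\psi\|\le\xi_0/6$ imply
$$\|[\mathbf 1+p]\zeta\|^2\le\|\zeta\|^2+4\sum_ip_i\xi_i^2 .$$
Combining the last two displays gives (9). $\square$

Inequality (9) remains true if some entries of $p$ are replaced by zero.

## 4 Scaling Based Suboptimal Method

### 4.1 Transforming Flags Into an Admissible Point

The next lemma is the primal form of (9). An error enlarged on the flagged coordinates can be exchanged, by moving within $W$, for an error of almost the original size.

**Lemma 3** *Suppose that $p\in[0,1]^{m+1}$ satisfies (9). For any $e\in\mathbb R^N$, $O(\nu^{-1}\log(1/\delta))$ projections onto $W$ suffice to find $w\in W$ and $e'$ with*
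$$w-[\mathbf 1+p]e+e'\in\mathcal K,\qquad \|e'\|^2+\nu\|w\|^2\le(1+1/T)\|e\|^2 .$$

*Proof* Put $\hat e=[\mathbf 1+p]e$. For $w\in W$ define
$$\zeta(w)=\operatorname{proj}_{\mathcal K}(w-\hat e)-(w-\hat e),\qquad \phi(w)=\|\zeta(w)\|^2+\nu\|w\|^2 .$$
Projection onto $\mathcal K$ costs $O(N)$ operations. By Moreau's decomposition, $\zeta=\zeta(w)$ lies in $\mathcal K^*$ and satisfies $\zeta^T(\hat e-w)=\|\zeta\|^2$. On $W$, the function $\phi$ is $2\nu$-strongly convex and $2(1+\nu)$-smooth, with gradient $2(\nu w-\Pi_W\zeta)$.

At the minimizer, $\Pi_W\zeta=\nu w$. Hence
$$\phi=\zeta^T\hat e\le\|[\mathbf 1+p]\zeta\|\,\|e\| .$$
Also $2\sqrt\nu\,\|\zeta\|\|w\|\le\phi$, so (9) gives
$$\|[\mathbf 1+p]\zeta\|^2\le(1+48\delta+4\omega\sqrt\nu)\,\phi=(1+52\delta)\,\phi .$$
It follows that $\min\phi\le(1+52\delta)\|e\|^2$.

Since $\phi(0)\le4\|e\|^2$, taking $\lceil(1+1/\nu)\log(1/\delta)\rceil$ gradient steps from $0$ yields $w$ with
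$$\phi(w)\le(1+56\delta)\|e\|^2=(1+1/T)\|e\|^2 .$$
Take $e'=\zeta(w)$. $\square$

The following algorithm enlarges the scales of flagged coordinates. It then applies Lemma 3 to the successive scalings in reverse order.

**Algorithm 2** Growth and repair on a subspace $W$

1. Put $u^0=\mathbf 1$. For $t=0,\dots,T-1$:
   - Run SFM on $W_t=[u^t]^{-1}W$ to obtain $p^t$.
   - If $u_0^t\ge\bar u$, reset $p_0^t=0$.
   - Put $u_i^{t+1}=u_i^t(1+p_i^t)$ for all $i$.
2. Put $e^T=(\mathbf 1,0)$. For $t=T-1,\dots,0$, apply the procedure of Lemma 3 to $(W_t,p^t,e^{t+1})$ to obtain $(w^t,e^t)$.
3. Form $(z,r)=\sum_t[u^t]w^t\in W$. Return $(z,r)/z_0$ if $z_0>0$ and this point is admissible. Otherwise report failure.

In this subsection, superscripts $t$ and $T$ are stage indices.

**Proposition 1** *Suppose that $W$ contains a witness $(z^*,r^*)$ with $z_0^*=1$ and $z^*\le\rho\mathbf 1$. If all samples are accurate, Algorithm 2 returns an admissible point $(z,r)\in W$ with*
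$$z+\mathbf 1\ge z^*/\rho',\qquad\text{where }\ \rho'=\frac{4T\sqrt N}{\sigma\sqrt\nu}=O\big(N^6\log^3(N\rho)\big). \tag{11}$$

*Proof* We first show that
$$u^T\ge\sigma\bar u\,z^*. \tag{12}$$
The vector $a^t$ with entries $a_i^t=z_i^*/u_i^t$ is the first block of a witness in $W_t$. Its entries do not increase with $t$. If (12) fails, then $\|a^t\|_\infty>1/(\sigma\bar u)$ for all $t$.

In that case every index in the sum (8) has $a_i^t>1/\bar u$. If the index $0$ is among them, then $u_0^t<\bar u$, so $p_0^t$ is not reset. Consider
$$\Psi_t=\sum_i\log_2\max\{1,\,2\bar u a_i^t\}\ge0 .$$
Each index in (8) lowers $\Psi_t$ by $\log_2(1+p_i^t)\ge p_i^t$, and no term increases. Hence $\Psi_{t+1}\le\Psi_t-1$. But $\Psi_0\le\kappa\log_2(2\bar u\rho)<T$ by (5), a contradiction. This proves (12). In particular,
$$4\sqrt N\le u_0^T<2\bar u ,$$
where the upper bound comes from the reset rule.

By Lemma 3 and $(1+1/T)^T<4$, we have $\|e^t\|\le2\sqrt N$ and $\|w^t\|\le2\sqrt{N/\nu}$ for all $t$. Multiplying the inclusion of that lemma by $[u^t]$ gives
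$$[u^t]w^t-[u^{t+1}]e^{t+1}+[u^t]e^t\in\mathcal K .$$
Summing over $t$, the point of Step 3 satisfies, before normalization,
$$(z,r)-(u^T,0)+e^0\in\mathcal K .$$
Consequently
$$z\ge u^T-2\sqrt N\,\mathbf 1,\qquad z_0\ge2\sqrt N,\qquad \|r\|\le6(z_0-u_0^T)+14\sqrt N\le6z_0 .$$
So $(z,r)/z_0$ is admissible, and $z/z_0+\mathbf 1\ge u^T/z_0$.

Finally, $z_0=\sum_tu_0^tw_0^t\le4T\bar u\sqrt{N/\nu}$. Together with (12), this gives the inequality in (11). The parameter choices give $\rho'=O(N\kappa^2T^{5/2})$, which implies the stated estimate. $\square$

### 4.2 Scaling Based Suboptimal Method (SBSM)

Return to (3). For a strictly feasible $v$ and $\gamma>0$, let $W(v,\gamma)$ be the subspace of all points
$$z_0=-\frac{\nabla f(v)^T\Delta}\gamma,\qquad z_i=\frac{(G\Delta)_i}{s_i(v)}+\tau\quad(1\le i\le m),\qquad r=\frac12\Big(\frac{B\Delta}{\sqrt\gamma},\,\tau\Big), \tag{13}$$
with $\Delta\in\mathcal V_0$ and $\tau\in\mathbb R$.

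Projection onto $[u]^{-1}W(v,\gamma)$ is a least-squares problem in $(\Delta,\tau)$. Its Hessian in $\Delta$ is a multiple of $B^TB+G^TDG$ plus a rank-one term, where $D_{ii}=4\gamma u_0^2/(u_is_i(v))^2$. Eliminating the rank-one term and the scalar $\tau$ reduces it to $O(1)$ solves with this one matrix.

These solves have minimizers. Indeed, by the KKT conditions at $v^*$, the gradient $\nabla f(v)$ lies in $\operatorname{range}(B^T)+\operatorname{range}(G^T)+\mathcal V_0^\perp$, and so do all the right-hand sides. Each projection also provides parameters $(\Delta,\tau)$ for its result, and we keep them.

**Lemma 4**

1. *If $(z,r)\in W(v,\gamma)$ is admissible, then $v^+=v+\Delta/144$ is strictly feasible, and*
$$f(v^+)\le f(v)-\frac\gamma{288},\qquad s_i(v^+)>\frac{z_i+1}{144}\,s_i(v).$$
2. *Suppose that $\gamma\le\Gamma:=f(v)-f^*$ and $s(v^*)\le\rho s(v)$. Then $W(v,\gamma)$ contains a witness as required in Proposition 1. It has $z_i^*=s_i(v^*)/(\mu s_i(v))$ for $i\ge1$, with some $\mu\in[1,2\Gamma/\gamma]$.*

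*Proof* 1. Admissibility gives $\nabla f(v)^T\Delta=-\gamma$, $\|B\Delta\|^2\le144\gamma$ and $|\tau|\le12$. Hence $f(v^+)-f(v)\le-\gamma/144+\gamma/288$. Moreover,
$$s_i(v^+)=s_i(v)\,\frac{(143-\tau)+(z_i+1)}{144},$$
which gives the remaining claims.

2. Take $\Delta=v^*-v$ and $\tau=1$ in (13). Then $z_i=s_i(v^*)/s_i(v)$ for $i\ge1$, and
$$\mu:=z_0=\big(\Gamma+\tfrac12\|B\Delta\|^2\big)/\gamma .$$
By (4), $1\le\mu\le2\Gamma/\gamma$ and $\|B\Delta\|^2/\gamma\le\mu$. Thus $\|r\|^2\le(\mu+1)/4\le\mu^2$. Dividing the point by $\mu$ gives the witness. $\square$

By (11), replacing $\rho$ with $\max\{\rho,c'N^7\}$ for a large absolute constant $c'$ ensures
$$144\cdot1152\,\rho'\le\rho. \tag{14}$$
This changes $\log(N\rho)$ by at most a constant factor.

**Algorithm 3** Scaling Based Suboptimal Method (SBSM)

1. Enlarge $\rho$ as above. Put $v=v^0$ and $\gamma=\gamma_0/2$.
2. While $2\gamma>\epsilon$, run Algorithm 2 on $W(v,\gamma)$.
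   - If it fails, put $\gamma\leftarrow\gamma/2$.
   - If it succeeds, run Algorithm 2 on $W(v,\gamma/288)$ and put $v\leftarrow v+\Delta/144$, with $\Delta$ from this second run. Abort if the second run fails.
3. Return $v$.

The first run tests whether the gap is still comparable to $\gamma$. The second lowers the objective and restores the bound $s(v^*)\le\rho s(v)$.

### 4.3 Optimization Properties of SBSM

*Proof of Theorem 2* Suppose that all samples are accurate. We claim that every pass through Step 2 preserves
$$f(v)-f^*\le2\gamma,\qquad s(v^*)\le\rho s(v). \tag{15}$$

If the first run fails, Proposition 1 and part 2 of Lemma 4 imply $f(v)-f^*<\gamma$. So (15) still holds after $\gamma$ is halved.

If the first run succeeds, part 1 of Lemma 4 implies $f(v)-f^*\ge\gamma/288$. Part 2 then applies to the second run, with $\mu\le1152$. That run therefore succeeds and lowers $f$ by at least $\gamma/288^2$. By Lemma 4, (11) and (14),
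$$s(v^+)\ge\frac{s(v^*)}{144\mu\rho'}\ge\frac{s(v^*)}\rho .$$
This proves the claim.

For each value of $\gamma$ there are at most $2\cdot288^2$ successful passes. Hence the method stops after $O(L)$ runs of Algorithm 2, and (15) gives the required accuracy.

These runs contain $O(LTM)$ sampling rounds. Choose $S=O(\kappa^2\Lambda)$ so that each round, conditionally on the past, is inaccurate with probability at most $\beta$ divided by this number. A union bound gives the stated probability.

Each run uses $T=O(k\log(N\rho))$ matrices. The parameters satisfy
$$T=O(\kappa\Lambda),\qquad \ell=O(\kappa^2\Lambda^2),\qquad M=O(\kappa^4\Lambda^3).$$
So Step 1 of Algorithm 2 uses $O(TMS\ell)=O(k^9\Lambda^7)$ projections. Step 2 uses $O(T\nu^{-1}\log(1/\delta))$, which is within the same bound.

Only the $\xi$-block and the diagonal of $\hat H$ are needed. Forming them and processing the edges costs $O(m^2+n)$ operations per sample, as does each product with $X_j$ apart from its projection. $\square$

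*Proof of Theorem 1* Put $\eta=\epsilon/(2\chi\|\bar y\|_R)$. We first compute $\hat y$ with
$$A\hat y=b,\qquad \|\hat y-y^*\|_R\le\eta. \tag{16}$$
We use $\|y^*\|_R\le\|\bar y\|_R$ and $\|\bar y-y^*\|_R\le\|\bar y\|_R$, both consequences of optimality. If the problem (3) constructed below has no inequalities, one solve gives $y^*$. If it has fewer than $k$, we decrease $k$ accordingly.

*Case (a).* Turn the constraints in $\mathcal A$ into equalities. The triple $(y^*,\theta^*,\lambda^*)$ still satisfies the KKT conditions. The dual of the resulting QP has the form (3), with $v=(\theta,\lambda)$ and
$$f(v)=\tfrac12\|K^{-1}(A^T\theta+C^T\lambda)\|^2+b^T\theta+d^T\lambda,\qquad s(v)=(\lambda_i)_{i\notin\mathcal A}.$$
Its minimum is $-J^*$, and the slack of the minimizer $(\theta^*,\lambda^*)$ is $k$-sparse.

Evaluating the Lagrangian of (1) at $\bar y$ gives $\bar s^T\lambda^*\le\bar J$. Start from $\lambda_i^0=\bar J/\bar s_i$ for $i\notin\mathcal A$, with all other entries zero. Then $\rho=1$ is valid. Also
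$$\|C^T\lambda^0\|_{R^{-1}}\le m\bar J/\varrho\le m\chi\|\bar y\|_R/2,\qquad d^T\lambda^0=\bar s^T\lambda^0+\bar y^TC^T\lambda^0\le m\bar J+m\chi\bar J .$$
So $\gamma_0=4m^2\chi^2\bar J$ is valid.

Apply Theorem 2 with accuracy $\eta^2/2$. By (4), the point $-R^{-1}(A^T\theta+C^T\lambda)$ is within $\eta$ of $y^*$ in the $R$-norm. Its $R$-projection onto $\{Ay=b\}$ costs one solve and satisfies (16).

*Case (b).* Drop the constraints outside $\mathcal A$. The minimizer is still $y^*$. This problem has the form (3), with $v=y$, $B=K^T$, $q=0$, $\mathcal V=\{Ay=b\}$ and a $k$-sparse optimal slack.

Since $d_i-C_iy^*\le\bar s_i+c_i\|\bar y\|_R\le\chi\bar s_i$, we may take $v^0=\bar y$, $\rho=\chi$ and $\gamma_0=\bar J$. Theorem 2 with accuracy $\eta^2/2$, together with (4), gives (16).

In both cases the solves are systems of the form (2), and $\log(6\gamma_0/\eta^2)=O(L)$. This gives the stated costs.

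*Feasibility and suboptimality.* Put $y=(1-t)\hat y+t\bar y$ with $t=\eta/(\eta+\varrho)$. Then $Ay=b$, and
$$d_i-C_iy\ge c_i\big(t\varrho-(1-t)\eta\big)=0 .$$
Moreover, $\|y-y^*\|_R\le\eta+(\eta/\varrho)\|\bar y\|_R=\chi\eta$. Hence
$$J(y)-J^*\le\chi\eta\|\bar y\|_R+\tfrac12\chi^2\eta^2\le\tfrac12\epsilon+\tfrac1{16}\epsilon .$$

*Exact solution.* Under the last hypothesis of the theorem, every $i\notin\mathcal A^*$ has $d_i-C_iy^*>2\eta c_i$. By (16),
$$\mathcal A^*=\{i:\ d_i-C_i\hat y\le\eta c_i\}.$$
One more solve, with these constraints as equalities, returns $y^*$. $\square$

## 5 Consequences and Limitations

**Corollary 1** *Let $\Phi$ be any matrix with $m\ge2$ columns. Suppose that $\min\{\|x\|_1:\Phi x=b\}$ has a $k$-sparse minimizer $x^*\neq0$, where $k\le m$ is known. Let $0<\epsilon<1$, $0<\beta<1$ and $L=\log(3m/\epsilon)$. With probability at least $1-\beta$, a feasible $x$ with $\|x\|_1\le(1+\epsilon)\|x^*\|_1$ is found with*
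$$O\big(k^9L\log^7(mL/\beta)\big)$$
*weighted least-squares solves and $O(m^2)$ further operations per solve.*

*Proof* Write $x=x^+-x^-$ with $x^\pm\ge0$, and minimize $\mathbf 1^T(x^++x^-)$. Let $\tilde x$ be the solution of $\Phi x=b$ of least Euclidean norm, and put $a=\|\tilde x\|_1$. Then $\|x^*\|_1\le a\le\sqrt m\|x^*\|_1$. Start from the positive and negative parts of $\tilde x$, each increased by $a\mathbf 1$. Apply Theorem 2 with $\rho=1$, $\gamma_0=(2m+1)a$ and accuracy $\epsilon a/\sqrt m$. $\square$

**Remark 1** For $\mathcal A=\emptyset$, the computed pair $(\theta,\lambda)$ is dual feasible for (1). When the method succeeds, the duality gap between this pair and $y$ is at most $\frac9{16}\epsilon+\eta^2/2<\epsilon$. The output can therefore be verified by criterion (13) of [1], and an unknown $k$ can be handled by doubling.

**Remark 2** The theorems do not cover a guess with errors of both types. If some $j$ members of the guess are known to include all its superfluous ones, deleting them leads to case (a) with at most $k+j$ errors. We have not proved a polylogarithmic bound without such information.

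**Remark 3** The gain is in the number of linear systems and factorizations. The search for correlated pairs costs $O(m^2)$ per sample, so it can dominate when the systems are very cheap. We do not claim to improve the best running times for dense linear programs [17, 18]. The constants and the exponent of $k$ are large, and no numerical experiments were carried out.

## 6 Conclusion

A nearly correct active set provably reduces the number of linear systems needed to solve a QP, provided that its errors are one-sided. Given a strictly feasible point and a bound $k$ on the errors, polynomially many systems in $k$ and in logarithmic quantities yield a feasible solution with guaranteed suboptimality. The same computation yields the exact optimizer once the accuracy resolves the smallest inactive slack. Two questions remain: whether errors of both types can be handled at this cost, and whether the quadratic work between solves can be avoided.

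## References

1. *On feasible solutions with guaranteed suboptimality for QP.* The source paper, cited by its running title.
2. M. Díaz, P. Izquierdo Lehmann, H. Lu, J. Yang. Active set identification and rapid convergence for degenerate primal-dual problems. arXiv:2602.10436, 2026.
3. T. Schmelzer, M. Stoll. Goldfarb-Idnani revisited: invariants, certificates, and the limits of guessing. arXiv:2608.30933, 2026.
4. V. Klee, G. Minty. How good is the simplex algorithm? *Inequalities III*, 1972.
5. E. A. Yıldırım, S. J. Wright. Warm-start strategies in interior-point methods for linear programming. *SIAM J. Optim.* 12, 2002.
6. R. Monteiro, I. Adler. Interior path following primal-dual algorithms. Part II: Convex quadratic programming. *Math. Program.* 44, 1989.
7. Y. T. Lee, A. Sidford. Path finding methods for linear programming. *FOCS*, 2014.
8. A. Vladu. Breaking the barrier of self-concordant barriers: faster interior point methods for M-matrices. arXiv:2504.20619, 2025.
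9. A. Ene, A. Vladu. Improved convergence for $\ell_1$ and $\ell_\infty$ regression via iteratively reweighted least squares. *ICML*, 2019.
10. K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM* 42, 1995.
11. I. Daubechies, R. DeVore, M. Fornasier, C. S. Güntürk. Iteratively reweighted least squares minimization for sparse recovery. *Comm. Pure Appl. Math.* 63, 2010.
12. S. Chubanov. A polynomial projection algorithm for linear feasibility problems. *Math. Program.* 153, 2015.
13. S. Arora, S. Kale. A combinatorial, primal-dual approach to semidefinite programs. *J. ACM* 63, 2016.
14. R. Bar-Yehuda, S. Even. A linear-time approximation algorithm for the weighted vertex cover problem. *J. Algorithms* 2, 1981.
15. D. Donoho, X. Huo. Uncertainty principles and ideal atomic decomposition. *IEEE Trans. Inform. Theory* 47, 2001.
16. D. Adil, R. Kyng, R. Peng, S. Sachdeva. Iterative refinement for $\ell_p$-norm regression. *SODA*, 2019.
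17. M. Cohen, Y. T. Lee, Z. Song. Solving linear programs in the current matrix multiplication time. *J. ACM* 68, 2021.
18. *Solving linear programs in truly matrix multiplication time.* arXiv:2612.24403, 2026.
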